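# Randomized UGV–UAV Path Inspection: Asymptotically Tight High-Probability Competitive Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned ground vehicle (UGV) must cross a road network containing at most $k$ hidden damage points, helped by an unmanned aerial vehicle (UAV) that is $\alpha$ times as fast. We ask where an oblivious adversary should hide the damage when the team randomizes, and how much delay it can then cause. Suppose that $k$ is known, $\alpha$ is fixed, the UAV may stop inspecting in mid-edge, and its transit and deadheading are free. We prove that the best competitive ratio attainable with high probability on general graphs is $(\gamma+o(1))k$, where $\gamma=2/(1+\sqrt{2\alpha})^2$ for $\alpha\le 1/2$ and $\gamma=1/(1+2\alpha)$ for $\alpha\ge1/2$. This beats every deterministic strategy asymptotically, by a factor of at least two when $\alpha\ge1/2$. On disjoint paths, the best expected ratio is $(\gamma/2+o(1))k$. We also obtain asymptotically tight bounds when the UAV must finish each edge, given $\alpha\ge1/2$ and a bound on the optimal length, and when it pays for deadheading, provided that no edge is very short.

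## I. Introduction

After a flood or an earthquake, a UGV may have a road map but no record of which roads are cut. A UAV can shorten its journey by inspecting roads on its behalf. Nguyen and Akella [1] model this as a Canadian Traveller Problem (CTP) in which a blockage is seen only when a robot reaches the damage point. On $k+1$ disjoint paths, they obtain the competitive ratio $2k+1$ for the UGV alone. When the UGV inspects a prefix of each path and the UAV inspects the suffix, they obtain $1+2k/(1+\alpha)$, neglecting the UAV's transit and deadheading. Here $\alpha$ is the ratio of UAV speed to UGV speed. (Their $k$ counts paths, while ours counts blockages.)

Their adversary puts each damage point where the team will look last, which is possible because the inspection order is predictable. A lone UGV has no choice but to see the far end of a path last. A team with a UAV can start from either end. This raises our question: *where should the damage be hidden from a team that randomizes, and how much delay can it still cause?*

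Since a rescue mission is run only once, we mainly seek guarantees that hold with high probability. The answer is governed by

$$
\gamma=\gamma(\alpha)=\begin{cases}\dfrac{2}{(1+\sqrt{2\alpha})^2}, & 0<\alpha\le \frac12,\\[2ex] \dfrac1{1+2\alpha}, & \alpha\ge\frac12.\end{cases}
$$

For $\alpha\ge1/2$, the adversary should place the damage uniformly along each path. For $\alpha<1/2$, it should place it uniformly on a suffix of relative length $2\sqrt{2\alpha}/(1+\sqrt{2\alpha})$. Since $\gamma=2-\Theta(\sqrt\alpha)$ near zero, even a slow scout is valuable (Table I).

**Table I.** Coefficient of $k$ in the competitive ratio, with free deadheading.

| Speed ratio $\alpha$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Prefix–suffix strategy [1], disjoint paths | 1.818 | 1.333 | 1.000 | 0.667 |
| Lower bound for deterministic strategies | 1.667 | 1.000 | 0.667 | 0.400 |
| **Optimum with high probability, general graphs** | **0.955** | **0.500** | **0.333** | **0.200** |
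| **Optimum in expectation, disjoint paths** | **0.477** | **0.250** | **0.167** | **0.100** |

All our results are for fixed $\alpha$, known $k$ and an oblivious adversary. Unless stated otherwise, the UAV may stop in mid-edge and deadheads for free. Our contributions are as follows.

1. **High-probability ratio on general graphs:** The optimal ratio is $\gamma k+o(k)$, and a polynomial-time strategy attains it (Theorems 2 and 6).
2. **Expected ratio on disjoint paths:** The optimal ratio is $\gamma k/2+o(k)$ (Theorem 7).
3. **Whole-edge inspection:** Suppose that the UAV must finish each edge, $\alpha\ge1/2$, and an open path of length at most $L$ is promised. On general graphs, the optimal expected time at unit UGV speed is $(\gamma k+o(k))L$ (Theorem 8).
4. **Paid deadheading:** Suppose that every edge has at least $k^{-1/4}$ times the optimal length. Straight-line deadheading in the plane leaves the high-probability coefficient at $\gamma(\alpha)$. Deadheading along roads changes it to $\gamma(\alpha/2)$ (Theorem 9).

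The main difficulty on general graphs is that candidate paths overlap, so robots working in parallel may find the same blockage. We show that inspecting only $o(k)$ path lengths of road suffices to remove this interference.

Section II discusses earlier work, and Section III defines the model. Section IV proves the lower bound. Sections V and VI solve two subproblems, which Section VII combines into the algorithm. Section VIII proves the remaining results, and Section IX concludes.

## II. Related Work

### A. Canadian Traveller Problem

The CTP is due to Papadimitriou and Yannakakis [2], and its version with at most $k$ blockages to Bar-Noy and Schieber [3]. For one traveller, Westphal [4] showed that the optimal deterministic ratio is $2k+1$ and that the expected ratio is at least $k+1$. Bender and Westphal [5] attained $k+1$ on disjoint paths by trying them in a biased random order, an idea we reuse in Section VIII-A. Demaine et al. [6] report the ratio $(1+\sqrt2/2)k+O(1)$ in pseudo-polynomial time. To our knowledge, the optimal expected ratio on general graphs is unknown.

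### B. Cooperative Path Planning

Teams of communicating ground travellers were studied by Zhang et al. [7]. Shiri and Salman [8] gave an optimal randomized team strategy on edge-disjoint paths. Otto et al. [9] analyzed truck-and-drone delivery on damaged networks. Nguyen and Akella [10] evaluated UAV scouting experimentally, including inspection backwards from the goal. The closest work is their competitive analysis [1]. We know of no earlier analysis of randomized strategies in that model.

### C. Search Games and Regularization

Hiding uniformly, and searching along a route or its reverse with equal probability, are classical in search games [11]. High-probability competitiveness is studied in general by Komm et al. [12]. Spreading a flow so that it withstands deletions is the idea behind congestion balancing [13], and Jambulapati et al. [14] use convex regularization for this purpose in decremental matching. Section V adapts that idea to bound the length of road that is ever heavily used.

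## III. Problem Formulation

### A. Graph Model

The robots know a finite undirected graph $G=(V,E,w)$ with positive lengths $w_e$, distinct vertices $s$ and $g$, and an integer $k$. Parallel edges are allowed. An *instance* specifies at most $k$ blocked edges, each with one damage point in its interior. It is fixed without knowledge of the robots' random choices. Some $s$–$g$ path is open, and $L^*$ is the length of a shortest one.

### B. Motion and Inspection

The UGV starts at $s$ and moves along edges at speed at most $1$. It cannot pass a damage point. The UAV inspects roads at speed $\alpha>0$. A damage point is discovered when an inspecting robot reaches it. Except in Section VIII-C, the UAV may relocate for free, finitely often in any bounded time. We distinguish two rules.

- **Point rule** ($\chi=0$): The UAV may start and stop inspecting anywhere, and discoveries are shared at once.
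- **Whole-edge rule** ($\chi=1$): The UAV inspects complete edges and reports at the end of each.

The competitive analysis in [1] splits a path at an arbitrary point, while the algorithm in [1] uses whole edges. The point rule is our default.

### C. Competitive Ratios

Let $T$ be the time at which the UGV reaches $g$, including any waiting. The *high-probability ratio* $\rho(k)$ is the infimum of all $\rho$ such that every graph admits a strategy with $\Pr[T>\rho L^*]\le1/k$ on every instance. The *expected ratio* is defined by $\mathbb E[T]\le\rho L^*$ instead. Constants in asymptotic notation depend only on $\alpha$.

### D. Subproblems

Our strategy solves two subproblems repeatedly.

1. **Spreading the candidate paths:** Find a distribution on short paths that gives every blocked edge a small probability.
2. **Sharing the inspection:** Given this distribution, discover about one new blockage per $\gamma$ path lengths of time, wherever the damage lies.

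## IV. Lower Bounds: Worst-Case Analysis

### A. Disjoint Paths Setting

Let $G$ consist of $k+1$ parallel unit edges $P_1,\dots,P_{k+1}$ from $s$ to $g$, so $L^*=1$. Identify each with $[0,1]$, with $s$ at $0$. At a time $t\le T$, let $\ell_i$ be the length the UAV has inspected on $P_i$, and let $y_i$ be the greatest depth the UGV has reached on $P_i$. The UGV must return to $s$ to change paths, so

$$\sum_i\ell_i\le\alpha t,\qquad \sum_i y_i\le\frac{t+1}2.\tag{1}$$

This gives a baseline for deterministic strategies, which the adversary can simulate in advance. Fix a small $\sigma>0$. On each path, the adversary waits until length $1-\sigma$ has been inspected and then puts the damage at a newly inspected point. It leaves open the last path to reach this state. By (1), $(k+1)(1-\sigma)\le\alpha T+(T+1)/2$. Hence every deterministic ratio is at least $(2k+1)/(1+2\alpha)$.

### B. Adversary Model

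Against randomized strategies, put

$$q=\min\{1,\sqrt{2\alpha}\},\qquad a=\frac{1-q}{1+q},\qquad \omega=1-a .$$

The adversary draws independent uniform points $X_i\in[a,1]$, one on each path. It then removes the damage from an independent, uniformly random path $P_J$.

It suffices to analyze the strategy with its random choices fixed. Consider its *fully blocked run*, in which all $k+1$ points are present and the robots stop once all are found. Until then, the history is consistent with a legal instance. Let $\theta_i$ be the time at which $X_i$ is found in this run, possibly infinite.

The real run agrees with this run until $\theta_J$, and the UGV must pass $X_J$ to reach $g$. Thus $T\ge\theta_J$ and

$$\Pr[T\le t]\le\frac1{k+1}\sum_i\Pr[\theta_i\le t].\tag{2}$$

### C. Cost of a Blocked Path

We price UGV depth at $B=\gamma(1+q)$ and UAV inspection at $A=B/q$ per unit length. Substitution gives

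$$A\ge B,\qquad \alpha A+\frac B2=1,\qquad \frac{A\omega}2=\gamma,\qquad Ba=\frac{(A-B)\omega}2.\tag{3}$$

Let $C_i=A\ell_i+By_i$ be the charge on $P_i$ at time $t$ in the fully blocked run.

**Lemma 1.** $\mathbb E[C_i]\ge\gamma\Pr[\theta_i\le t]$.

*Proof.* Condition on all $X_j$ with $j\ne i$, and consider the run in which $P_i$ is open. This run is deterministic. It agrees with the fully blocked run until it first inspects $X_i$, which happens at time $\theta_i$.

Let $z(u)$ be the measure of the part of $[a,1]\subseteq P_i$ that this run inspects by time $u$. The function $z$ is continuous and nondecreasing, and $\Pr[\theta_i\le u]=z(u)/\omega$. Therefore $Y=z(\min\{t,\theta_i\})$ is distributed as $\min\{U,z(t)\}$, where $U$ is uniform on $[0,\omega]$. In particular,

$$\mathbb E[Y]=z(t)-\frac{z(t)^2}{2\omega}\ge \frac{z(t)}2 .$$

Let $z_0$ be the value of $z$ when the UGV first reaches depth $a$ on $P_i$ in this run, or $\omega$ if it never does. Let $\ell$ and $y$ be the values of $\ell_i$ and $y_i$ at time $\min\{t,\theta_i\}$.

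If $Y\le z_0$, then $\ell\ge Y$, so $C_i\ge AY$. If $Y>z_0$, then $\ell\ge z_0$, $y\ge a$ and $\ell+y-a\ge Y$. In that case, (3) gives

$$C_i\ge(A-B)z_0+BY+Ba=AY+(A-B)\Big(\frac\omega2-(Y-z_0)\Big).$$

Conditional on $Y>z_0$, the mean of $Y-z_0$ is at most $(\omega-z_0)/2$. The last term therefore contributes a nonnegative amount in expectation. Hence $\mathbb E[C_i]\ge Az(t)/2=\gamma\Pr[\theta_i\le t]$. ∎

### D. Competitive Ratio

By (1) and (3), $\sum_iC_i\le A\alpha t+B(t+1)/2\le t+1$. Combining this with Lemma 1 and (2) bounds the distribution of $T$, and integrating the tail bounds its mean.

**Theorem 2.** Under the point rule, on $k+1$ disjoint unit paths with the random instance above, every strategy satisfies

$$\Pr[T\le t]\le\frac{t+1}{\gamma(k+1)}\qquad\text{for all }t\ge0 .$$

Consequently, $\rho(k)\ge\gamma k-O(1)$, and the expected ratio is at least $\gamma(k+1)/2-1$.

**Remark.** The theorem applies to a lone UGV for every $\alpha>0$, and $\gamma\to2$ as $\alpha\to0$. Without a scout, randomization therefore cannot improve the leading term $2k$ with high probability.

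## V. Spreading the Candidate Paths (Subproblem 1)

Fix integers $M\ge14$ and $N\ge M^3$, and a length $L$. Put

$$\varepsilon=\frac1M,\qquad \eta=\frac{\varepsilon}{9N},\qquad \Lambda=(1+2\varepsilon)L,\qquad K=M^2\sqrt{kN^3}.$$

Let $H$ be a subgraph containing an $s$–$g$ path of length at most $L$. Over the convex hull of the incidence vectors of all its $s$–$g$ paths, let $x(H)$ be the unique minimizer of

$$F(x)=\sum_e w_e\,(x_e+\varepsilon x_e^2).$$

Writing $x=x(H)$ as a convex combination gives a distribution $\mu_H$ on paths that uses edge $e$ with probability $x_e$. We call $e$ *heavy* if $x_e\ge\eta$.

The UAV will inspect the heavy edges separately. Deleting a blocked edge changes $x$ and can create new heavy edges, and this may happen $k$ times. For fixed $M$ and $N$, however, their total length grows only as $\sqrt k$.

**Lemma 3.**

1. Every path in the support of $\mu_H$ has length at most $\Lambda$.
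2. Let $H_0\supseteq\dots\supseteq H_m$, with $m\le k$, each contain an $s$–$g$ path of length at most $L$. The edges that are heavy in at least one $H_j$ have total length $O(KL)$.

*Proof.* Optimality gives $\langle\nabla F(x),x'-x\rangle\ge0$ for every feasible $x'$. For a path drawn from $\mu_H$, this inner product has mean zero. So every path in the support is shortest for the lengths $w_e(1+2\varepsilon x_e)$. Since $0\le x_e\le1$, part 1 follows.

Write $\|x\|^2=\sum_ew_ex_e^2$, $x^j=x(H_j)$ and $x^{-1}=0$. For $j\ge1$, the vector $x^j$ is feasible for $H_{j-1}$. Expanding the quadratic $F$ at $x^{j-1}$ gives

$$F(x^j)-F(x^{j-1})\ge\varepsilon\|x^j-x^{j-1}\|^2 .$$

This also holds for $j=0$, by the definition of $F$. As $F(x^m)\le(1+\varepsilon)L\le\Lambda$, summing gives $\sum_j\|x^j-x^{j-1}\|^2\le\Lambda/\varepsilon$.

Let $S_j=\{e:x^j_e>\eta/2\}$. Since $\sum_ew_ex^j_e\le\Lambda$, the length of $S_j$ is at most $2\Lambda/\eta$.

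If $e$ is ever heavy, then $\max\{0,x^j_e-\eta/2\}$ rises from $0$ to at least $\eta/2$. It rises at step $j$ only if $e\in S_j$, and then by at most $|x^j_e-x^{j-1}_e|$. Let $Z$ be the total length of the edges that are ever heavy. Two applications of Cauchy–Schwarz give

$$\frac\eta2 Z\le\sum_j\sum_{e\in S_j}w_e|x^j_e-x^{j-1}_e|\le\sqrt{\frac{2\Lambda}\eta}\sum_j\|x^j-x^{j-1}\|\le\sqrt{\frac{2\Lambda}\eta}\sqrt{\frac{(k+1)\Lambda}\varepsilon}.$$

Thus $Z\le\Lambda\sqrt{8(k+1)/(\varepsilon\eta^3)}=O(KL)$. ∎

## VI. Sharing the Inspection (Subproblem 2)

This section covers both inspection rules.

### A. Forward and Backward Scans

A *forward scan* inspects a path from $s$ until it meets damage or the path ends. A *backward scan* does the same from $g$. For a blocked path $P$, let $f(P)$ and $b(P)$ be the lengths of these scans. Under the whole-edge rule, we count the entire blocked edge in the scan length, even for the UGV.

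Put $r(P)=\Lambda+\chi w_e$ if $e$ is the only blocked edge of $P$, and $r(P)=\Lambda$ otherwise. For the analysis, set $f(P)=b(P)=0$ if $P$ is open. The two scans of a blocked path overlap in positive length only when $\chi=1$ and the path has a single blocked edge. Hence, on the support of $\mu_H$,

$$f(P)+b(P)\le r(P),\qquad \Lambda\le r(P)\le2\Lambda.\tag{4}$$

Give a blocked edge $e$ the *value* $\Lambda+\chi w_e$. Either scan of a blocked path $P$ finds an edge of value at least $r(P)$.

### B. A Stage

The work is divided into three streams, each with an effective speed.

| Stream | Task | Effective speed |
|---|---|---|
| 1 | UGV scans forward and returns to $s$ | $c_1=1/2$ |
| 2 | UAV scans forward | $c_2=\alpha-c_3$ |
| 3 | UAV scans backward | $c_3=\min\{\alpha,(1+2\alpha)/4\}$ |

This choice makes the total forward and backward speeds as nearly equal as possible. In both ranges of $\alpha$,

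$$\big(\sqrt{c_1+c_2}+\sqrt{c_3}\big)^2=1/\gamma.\tag{5}$$

In a *stage*, each stream receives its own list of $N$ independent paths from $\mu_H$. Stream $i$ scans them in order. It stops when its list is exhausted or the total length of its completed scans exceeds $(c_i\gamma+\varepsilon)N\Lambda$. The UGV runs stream 1 while the UAV runs streams 2 and 3 in turn.

**Lemma 4.** A stage takes time at most $(\gamma+O(\varepsilon))N\Lambda$. Suppose that all heavy edges are open. Then, except with probability $7N\exp(-2\varepsilon^2N/3)$, the stage finds an open path or finds distinct blocked edges of total value at least $(1-7\varepsilon)N\Lambda$.

*Proof.* Each stream exceeds its budget by at most $\Lambda\le\varepsilon N\Lambda$. The time bound follows from $2c_1=1$ and $c_2+c_3=\alpha$.

We use Hoeffding's inequality [15]. For a sum of $n$ independent variables, each in an interval of length $h$, a deviation of at least $y$ from the mean in a given direction has probability at most $\exp(-2y^2/(nh^2))$.

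Let $\bar f,\bar b,\bar r$ denote means under $\mu_H$. Except with probability $6N\exp(-2\varepsilon^2N)$, the following hold for the first $n$ paths of each list, for all $n\le N$:

- The sum of $f$ is at most $n\bar f+\varepsilon N\Lambda$ in streams 1 and 2, and the sum of $b$ is at most $n\bar b+\varepsilon N\Lambda$ in stream 3.
- The sum of $r$ is at least $n\bar r-\varepsilon N\Lambda$.

Concatenate the three lists. Call a path a *repeat* if its scan would find the same edge as the scan of an earlier path. Every blocked edge has $x_e<\eta$. Given the earlier paths, a path is therefore a repeat with probability at most $3N\eta$. The number of repeats is dominated by a binomial variable with $3N$ trials and mean $9N^2\eta=\varepsilon N$. It exceeds $2\varepsilon N$ with probability at most $\exp(-2\varepsilon^2N/3)$.

Assume that none of these failures occurs and that no scanned path is open. Let stream $i$ perform $n_i$ scans, and put $n=n_1+n_2+n_3$. We claim that $n\bar r\ge N\Lambda$.

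This is immediate if some $n_i=N$. Otherwise every stream exceeds its budget, so

$$(n_1+n_2)\bar f\ge(c_1+c_2)\gamma N\Lambda,\qquad n_3\bar b\ge c_3\gamma N\Lambda .$$

By (4), Cauchy–Schwarz and (5),

$$n\bar r\ge n(\bar f+\bar b)\ge\Big(\sqrt{(n_1+n_2)\bar f}+\sqrt{n_3\bar b}\Big)^2\ge N\Lambda .$$

The sum of $r$ over the scanned paths is thus at least $(1-3\varepsilon)N\Lambda$. Discarding repeats loses at most $4\varepsilon N\Lambda$, and the remaining scans find distinct edges. ∎

## VII. Randomized Inspection Algorithm

**Algorithm 1: Clear$(H,L)$**

While $H$ contains an $s$–$g$ path of length at most $L$, repeat:

1. Compute $x(H)$ and $\mu_H$.
2. If some heavy edge is not known to be open, have the UAV inspect all of it, and delete it if it is blocked.
3. Otherwise, run a stage. If a scanned path is open, return it. If not, delete the blocked edges found.

If the loop ends, report failure.

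A *mission* is a sequence of calls to Clear. Discovered blocked edges are omitted from all later calls. As soon as a call returns a path, the UGV drives along it, unless it has already reached $g$. A call must return a path if $H$ contains an open path of length at most $L$.

### A. Cost of a Mission

Let $S$ be the sum of the arguments $L$ over all calls made. Let $W$ be the sum of $L+\chi w_e$ over all discovered blocked edges $e$, where $L$ is the argument of the call that discovers $e$.

**Lemma 5.** A mission that returns a path always has $T=O((kN+K)S)$. Except with probability $7N(k+1)\exp(-2\varepsilon^2N/3)$, it has

$$T\le(\gamma+O(\varepsilon))W+O(KS).$$

*Proof.* Every stage discovers a new blocked edge or returns a path, so there are at most $k+1$ stages. No edge is inspected twice in step 2. By Lemma 3, step 2 therefore takes total time $O(KS)$. The final drive takes $O(S)$. This proves the first bound.

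Apply Lemma 4 to each stage, conditional on the past, and take a union bound. Outside the stated probability, each stage that returns no path takes time at most $\gamma+O(\varepsilon)$ times the value it discovers. These values sum to at most $(1+2\varepsilon)W$. The last stage takes $O(NS)$, and $N\le K$. ∎

For large $k$, we choose $M=\lceil k^{1/21}\rceil$ and $N=M^3$. Then $\varepsilon k$ and $KM^3$ are both $O(k^{20/21})$, and the failure probability is $\exp(-\Omega(k^{1/21}))$.

Suppose that a mission always has $S=O(M^3R)$ for some fixed length $R$. Its time is then always at most a polynomial in $k$ times $R$, so the failure event contributes $o(R)$ to the mean. Hence

$$\mathbb E[T]\le(\gamma+O(\varepsilon))\,\mathbb E[W]+O(k^{20/21}R).\tag{6}$$

### B. Competitive Ratio on General Graphs

Let $d$ be the $s$–$g$ distance in $G$. Call Clear on the remaining graph with $L=d(1+\varepsilon)^j$ for $j=0,1,\dots$.

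The mission ends no later than the first call with $L\ge L^*$, so every call has $L\le(1+\varepsilon)L^*$. Under the point rule, $W\le(1+\varepsilon)kL^*$. Summing the geometric series gives $S=O(ML^*)$. Lemma 5, inequality (6) and Theorem 2 now give our main result.

**Theorem 6.** Assume the point rule and free transit and deadheading. On every graph and every instance with at most $k$ blockages, this strategy has

$$T\le\big(\gamma k+O(k^{20/21})\big)L^*$$

with probability $1-\exp(-\Omega(k^{1/21}))$, and also in expectation. Consequently, for every fixed $\alpha>0$,

$$\rho(k)=\gamma(\alpha)\,k+o(k).$$

**Remark.** The failure probability $1/k$ in the definition of $\rho$ is not special. Theorems 2 and 6 give the same leading term for any failure probability $\delta\to0$ with $\log(1/\delta)=o(k^{1/21})$.

### C. Complexity Analysis

To compute $x(H)$, replace each edge by two arcs and minimize $F$ over unit $s$–$g$ flows, with $x_e$ the sum of the two arc flows. For rational lengths, this convex quadratic program can be solved in polynomial time [16]. An optimal flow has no cycles, so it decomposes into at most $2|E|$ paths, which gives $\mu_H$. We may assume $k\le|E|$, and there are $O(1+M\log(L^*/d))$ calls. The strategy therefore uses polynomial computation time.

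## VIII. Further Results

### A. Expected Ratio on Disjoint Paths

Let $G$ consist of any number of disjoint $s$–$g$ paths of arbitrary lengths. Round the length of $P_i$ up to an integer power $\hat L_i$ of $1+\varepsilon$. Draw $U_i$ independently and uniformly from $\{\varepsilon,2\varepsilon,\dots,1\}$. Group the paths by the pair $(\hat L_i,U_i)$. Call Clear on each group with $L=\hat L_i$, in nondecreasing order of $\hat L_i/U_i$.

Let $P_*$ be a shortest open path. Another path $P_i$ takes part in a call only if $U_*\le U_i\hat L_*/\hat L_i$. Since $\Pr[U_*\le y]\le y$ for $y\ge0$, this has probability at most

$$\frac{1+\varepsilon}2\cdot\frac{\hat L_*}{\hat L_i}.$$

A blocked edge on $P_i$ contributes $\hat L_i$ to $W$ if it is found. Hence $\mathbb E[W]\le(1+\varepsilon)^2kL^*/2$.

Every call has $L\le M\hat L_*$, and at most $M$ calls share a value of $L$. Thus $S=O(M^3L^*)$. Inequality (6) and Theorem 2 give the following.

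**Theorem 7.** Under the point rule with free transit and deadheading, the optimal expected ratio over disjoint-path graphs is $\gamma k/2+O(k^{20/21})$.

### B. Whole-Edge Inspection

Under the whole-edge rule, a blocked edge contributes $L+w_e$ to $W$, which can be about $2L$. We compensate by making long edges less likely to be considered at all.

Suppose that a bound $L\ge L^*$ is given. Draw independent exponential variables $\xi_e$ of rate $w_e$. For $j=M^2,M^2-1,\dots,0$, call Clear$(H_j,L)$, where $H_j$ consists of the remaining edges with $\xi_e>j\varepsilon/L$. Almost surely $H_0$ contains every open edge, so the mission succeeds. Also $S=O(M^2L)$.

Let $\xi^*$ be the minimum of $\xi_e$ over a fixed shortest open path. The mission ends no later than the first call with $j\varepsilon/L<\xi^*$. A blocked edge $e$ can therefore be found only if

$$\xi_e>\min\{\xi^*-\varepsilon/L,\ M/L\}.$$

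The variable $\xi^*$ is independent of $\xi_e$ and is exponential of rate $L^*\le L$. Raising its rate to $L$ can only make this event more likely. So its probability is at most

$$\exp(-M)+\exp(\varepsilon w_e/L)\,\frac{L}{L+w_e}.$$

By Lemma 3, only edges with $w_e\le\Lambda\le2L$ are ever inspected. Each blocked edge thus contributes at most $(1+O(\varepsilon))L$ to $\mathbb E[W]$, whatever its length. Now (6) applies with $R=L$.

For a lower bound, take $L=1$ and the graph of Section IV. Leave a uniformly random edge open and damage the others at $1-\sigma$. By time $t$ in the fully blocked run, the UAV has reported at most $\alpha t$ edges, and the UGV has reached at most $(t+1)/(2-2\sigma)$ damage points. Applying (2) to these reports, integrating, and letting $\sigma\to0$ shows that the worst-case mean is at least $(k+1)/(1+2\alpha)-1$.

**Theorem 8.** Assume the whole-edge rule, free transit and deadheading, and a known bound $L\ge L^*$. On every graph there is a strategy with

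$$\mathbb E[T]\le\big(\gamma k+O(k^{20/21})\big)L .$$

For $\alpha\ge1/2$, the coefficient $\gamma=1/(1+2\alpha)$ is optimal, even when $L=L^*$.

### C. Transit and Deadheading Costs

We return to the point rule. The UAV now starts at $s$ and makes every flight at speed $\alpha$. There are two natural models.

- In *planar flight*, each edge is a curve of length $w_e$ in the plane, with crossings allowed. The UAV deadheads in straight lines without inspecting.
- In *road flight*, the UAV stays above the roads but can pass over damage.

**Theorem 9.** Restrict attention to instances in which every edge has length at least $L^*/k^{1/4}$. Under the point rule, the high-probability ratio is $\gamma(\alpha)k+o(k)$ for planar flight and $\gamma(\alpha/2)k+o(k)$ for road flight.

*Proof.* Use the strategy of Section VII-B with $M=\lceil k^{1/100}\rceil$ and $N=M^{11}$. The failure probability in Lemma 5 is below $1/k$ for large $k$, and $KS=O(k^{0.695}L^*)$.

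By the length assumption, step 2 inspects $O(k^{0.945})$ edges. Each lies on an $s$–$g$ path of length $O(L^*)$, so flying to all of them takes time $o(k)L^*$. It remains to implement the stages and to prove the lower bounds.

*Planar flight.* Divide each UAV list into $M$ blocks of $n=M^{10}$ paths, and cut each path into $M$ pieces of equal length. Process a block in $M$ passes. In pass $j$, inspect the entire $j$th piece, in scan order, of each path whose earlier pieces were undamaged. This reveals the outcome of every scan in the block, at an extra length of at most $\varepsilon\Lambda$ per path.

Stop after the block in which the stream would have stopped, and ignore the surplus scans. They have total length at most $n\Lambda=\varepsilon N\Lambda$.

All pieces lie in a square of side $2\Lambda$ centered at $s$. Divide it into an $M^2\times M^2$ grid. Classify the pieces of a pass by the cells of their two endpoints, which gives at most $M^8$ classes. Within a class, fly the pieces in alternating directions, so that each hop stays in one cell. The deadheading length of a pass is then

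$$O(n\Lambda/M^2+M^8\Lambda)=O(n\Lambda/M^2).$$

A stream has at most $M^2$ passes, so it deadheads a distance $O(\varepsilon N\Lambda)$. Lemma 4 therefore still holds, and the upper bound follows.

The graph of Section IV can be drawn in the plane, and paying for flight cannot help the team. Theorem 2 gives the lower bound.

*Road flight.* Run the strategy for speed $\alpha/2$, and have the UAV retrace each scan to its starting point. Moving between $s$ and $g$ adds time $O(\Lambda)$ per stage. This gives the upper bound.

For the lower bound, use the graph of Section IV with a uniformly random open path. Put $p=\min\{1,\sqrt\alpha\}$, and place all damage at $1/(1+p)$. To travel between two damage points, the UGV covers at least $2/(1+p)$ and the UAV at least $2p/(1+p)$. By time $t$, the fully blocked run therefore finds at most

$$2+\frac{(1+p)t}2+\frac{\alpha(1+p)t}{2p}=2+\frac t{\gamma(\alpha/2)}$$

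points. Inequality (2) completes the proof. ∎

### D. Limitations and Discussion

The expected ratio on general graphs is not settled. Under the point rule, our bounds place it between $\gamma k/2-O(1)$ and $\gamma k+o(k)$. Theorem 8 needs the bound $L$, and Theorem 9 excludes very short edges.

Our error terms are large, and we have neither optimized them nor run experiments. For small $k$, a simpler strategy is available in the default model. The UGV waits while the UAV scans the current shortest path from a random end. This repeats until a path is open or $k$ blockages are known.

A blocked path costs expected scan length at most $L^*/2$, and an open path at most $L^*$. By induction on $k$, the expected total is at most $(k+1)L^*/2$. The expected ratio on any graph is thus at most $1+(k+1)/(2\alpha)$. At $\alpha=2$, this is below the ratio $1+2k/3$ of [1] for every $k\ge1$.

## IX. Conclusion and Future Work

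A scout turns the position of a damage point into a hide-and-seek game. Under the point rule with free deadheading, we determined the leading term of the high-probability ratio for every speed, and showed that general graphs are asymptotically no harder than disjoint paths. The optimal strategy makes the forward and backward inspection speeds as equal as possible. They can be equalized exactly when the UAV has at least half the UGV's speed.

The main open question is whether the expected ratio $\gamma k/2+o(k)$ is attainable on every graph. It would also be useful to remove the length bound from Theorem 8 and the edge-length assumption from Theorem 9.

## References

[1] N. Nguyen and S. Akella, "Optimal UGV–UAV cooperative partitioning and inspection of shortest paths," *Robotics: Science and Systems*, 2026. arXiv:2604.25284.

[2] C. H. Papadimitriou and M. Yannakakis, "Shortest paths without a map," *Theoretical Computer Science*, vol. 84, 1991.

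[3] A. Bar-Noy and B. Schieber, "The Canadian Traveller Problem," *SODA*, 1991.

[4] S. Westphal, "A note on the k-Canadian Traveller Problem," *Information Processing Letters*, vol. 106, 2008.

[5] M. Bender and S. Westphal, "An optimal randomized online algorithm for the k-Canadian Traveller Problem on node-disjoint paths," *Journal of Combinatorial Optimization*, vol. 30, 2015.

[6] E. D. Demaine, Y. Huang, C.-S. Liao and K. Sadakane, "Approximating the Canadian Traveller Problem with online randomization," *Algorithmica*, 2021.

[7] H. Zhang, Y. Xu and L. Qin, "The k-Canadian Travelers Problem with communication," *Journal of Combinatorial Optimization*, 2013.

[8] D. Shiri and F. S. Salman, "Competitive analysis of randomized online strategies for the multi-agent k-Canadian Traveler Problem," *Journal of Combinatorial Optimization*, 2019.

[9] A. Otto, B. Golden, C. Lorenz, Y. Luo, E. Pesch and S. Poikonen, "On delivery policies for a truck-and-drone tandem in disaster relief," working paper, University of Passau, 2023.

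[10] N. Nguyen and S. Akella, "Dynamic UGV-UAV cooperative path planning in uncertain environments," *ICRA*, 2026. arXiv:2604.25267.

[11] S. Alpern and S. Gal, *The Theory of Search Games and Rendezvous*. Kluwer, 2003.

[12] D. Komm, R. Královič, R. Královič and T. Mömke, "Randomized online algorithms with high probability guarantees," *STACS*, 2014.

[13] A. Bernstein, M. Probst Gutenberg and T. Saranurak, "Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing," *FOCS*, 2020.

[14] A. Jambulapati, Y. Jin, A. Sidford and K. Tian, "Regularized box-simplex games and dynamic decremental bipartite matching," *ICALP*, 2022.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[16] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 20, 1980.
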